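# Existence of square roots of semi-infinite quasi-Toeplitz matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every invertible finite matrix has a square root, and so does every invertible quasi-Toeplitz $M$-matrix. We ask which invertible quasi-Toeplitz matrices have a quasi-Toeplitz square root or, more generally, a $k$-th root. We show that the nonlinear equation for the correction part of the root is solvable exactly when a linear commutator equation is. For a banded Toeplitz part and a finitely supported correction, we give a finite test that is necessary and sufficient for the existence of a root with exponentially decaying correction. For algebraic entries the test is a decision procedure. For matrices in general position, it decides whether there is any quasi-Toeplitz root. For Toeplitz matrices in general position whose winding numbers have one sign, it also decides whether there is any bounded root on $\ell^2$. We identify the interior of the set of invertible $k$-th powers, and construct, for each $d\ge1$, an invertible banded Toeplitz matrix that has a quasi-Toeplitz $k$-th root precisely when $k$ divides $d$.

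## 1 Introduction

Quasi-Toeplitz matrices arise from random walks in the quarter plane, and there is by now an arithmetic for computing with them [4, 5]. We work with complex matrices indexed by $i,j\ge0$, in the class
$$\mathcal{QT}_\infty=\{T(a)+E:\ a\in\mathcal W,\ E\in\mathcal K_d\}.$$
Here $T(a)_{ij}=a_{j-i}$, the symbol $a(z)=\sum a_lz^l$ lies in the Wiener algebra $\mathcal W$ of the unit circle $\mathbb T$, and $\mathcal K_d$ consists of the matrices whose absolute row sums are finite and tend to zero.

Meng [16] proved that an invertible $M$-matrix in this class has a square root in the class. Chen, Kim and Meng [7] compute it in two stages: they find the symbol $s=\sqrt a$ first, and then solve a quadratic equation for the correction. Roots are also available for positive definite matrices [2], and through the Dunford–Cauchy integral [3] when the spectrum does not separate $0$ from $\infty$. The symbol $s$ exists for *every* invertible quasi-Toeplitz matrix. This leaves the question of when the equation for the correction has a solution.

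Invertible operators without square roots go back to Halmos, Lumer and Schäffer [13]. Conway and Morrel [8] used the Fredholm index to describe the interior and closure of the set of Hilbert space operators with roots. Square roots that are themselves Toeplitz are classified in [15]. The closest work to ours is by Fricain, Grivaux, Ostermann and Yakubovich [10], who use Yakubovich's functional model (see also [17]) to study the embedding of Toeplitz operators in semigroups. They give a spectral sufficient condition, prove it necessary under further geometric or analytic hypotheses, and settle one particular shape of symbol curve. We know of no earlier criterion for roots that covers arbitrary banded symbols, allows a correction, or controls the structure of the root.

Our main result is such a criterion. For every invertible $A=T(a)+E$ with $a$ a Laurent polynomial and $E$ of finite support, finitely many linear eliminations over algebraic function fields determine whether $A$ has a $k$-th root with exponentially decaying correction (Theorem 4.3). Under an explicit general position hypothesis, they determine whether it has any root in $\mathcal{QT}_\infty$ (Theorem 4.7). If moreover $E=0$ and the winding numbers have one sign, the same holds for bounded roots on $\ell^2$ (Theorem 4.8). Examples show that roots can exist outside the reach of the Dunford–Cauchy integral, and that the topology of the symbol curve does not decide the question.

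After the preliminaries below, Section 2 examines what the Toeplitz part alone can tell. Section 3 replaces the equation for the correction by a linear one. Section 4 reduces that equation to finite size and proves the main results. Section 5 contains the examples.

### 1.1 Preliminary concepts

We let matrices act on the space $c_0$ of null sequences. Then $\mathcal K_d$ is exactly the set of compact operators. We write $\mathbb D$ for the open unit disc and $\operatorname{wind}a$ for the winding number of $a(\mathbb T)$ about $0$. Throughout, $k\ge2$ is an integer. The following facts are in [4, Section 2] and [11, Chapter I].

**Lemma 1.1.**

1. $\mathcal{QT}_\infty$ is a Banach algebra under $\|\cdot\|_\infty$, and the symbol map is a contractive homomorphism. Moreover, $T(a)T(b)=T(ab)-H(a^-)H(b^+)$, where $H(a^\pm)_{ij}=a_{\pm(i+j+1)}$.
2. $T(a)+E$ is Fredholm if and only if $a$ has no zeros on $\mathbb T$. Its index is then $\operatorname{wind}a$.
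3. If $a$ has no zeros on $\mathbb T$ and $\operatorname{wind}a=0$, then $T(a)$ is invertible and $a$ has a logarithm in $\mathcal W$.

**Definition 1.2.** A matrix $K$ is *exponentially decaying* if $|K_{ij}|\le C\theta^{i+j}$ for some $C$ and some $\theta<1$. The class $\mathcal{QT}_e$ consists of the matrices $T(a)+K$ with $a$ analytic near $\mathbb T$ and $K$ exponentially decaying.

By the product formula, $\mathcal{QT}_e$ is an algebra in which the exponentially decaying matrices form an ideal.

**Lemma 1.3.** If a matrix in $\mathcal{QT}_\infty$ or $\mathcal{QT}_e$ is invertible on $c_0$, its inverse lies in the same class. If $K$ is exponentially decaying and $\varphi$ is holomorphic near its spectrum, then $\varphi(K)-\varphi(0)I$ is exponentially decaying.

*Proof.* If $K_1,K_2$ are exponentially decaying and $Z$ is bounded, then $K_1ZK_2$ is exponentially decaying. With $B=T(1/a)$, the claims follow from
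$$A^{-1}=B+B(I-AB)+(I-BA)A^{-1}(I-AB)$$
and from $\varphi(K)=\varphi(0)I+\varphi'(0)K+K\psi(K)K$, where $\psi$ is holomorphic. ∎

## 2 Conditions on the Toeplitz part

Let $A=T(a)+E\in\mathcal{QT}_\infty$ be invertible. By Lemma 1.1, $a=s^k$ for some $s\in\mathcal W$, and $s$ is analytic near $\mathbb T$ if $a$ is. Any two continuous $k$-th roots of $a$ differ by a constant root of unity. We may therefore fix $s$ and look only for roots of $A$ with symbol $s$.

We begin with an index obstruction, in the spirit of [8].

**Lemma 2.1.** Suppose $\nu_1^k=\nu_2^k=\lambda$, the matrix $A-\lambda I$ is Fredholm and has a one-sided inverse, and
$$\operatorname{wind}(s-\nu_1)>0>\operatorname{wind}(s-\nu_2).$$
Then $\inf\{\|S^k-A\|_\infty:S\in\mathcal{QT}_\infty\}>0$.

*Proof.* Suppose $S^k=A$, where $S$ has symbol $s$. By Lemma 1.1, $S-\nu_1I$ is not injective and $S-\nu_2I$ is not surjective. Both occur among the commuting factors of $S^k-\lambda I$. Hence $A-\lambda I$ is neither injective nor surjective, a contradiction. The hypotheses persist under small perturbations of $A$, so no nearby matrix is a $k$-th power either. ∎

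The next theorem shows that the Dunford–Cauchy condition is the exact condition for a root to survive all small perturbations.

**Theorem 2.2.** Let $\mathcal U$ be the set of invertible $A\in\mathcal{QT}_\infty$ for which $0$ lies in the unbounded component of $\mathbb C\setminus a(\mathbb T)$. Then $\mathcal U$ is the interior of the set of invertible $k$-th powers in $\mathcal{QT}_\infty$. Every invertible matrix outside $\mathcal U$ is a limit of matrices, each at positive distance from the $k$-th powers.

*Proof.* The set $\mathcal U$ is open. For $A\in\mathcal U$, the spectrum is discrete in the unbounded component of $\mathbb C\setminus a(\mathbb T)$, by the analytic Fredholm theorem. So the spectrum does not separate $0$ from $\infty$, and the holomorphic functional calculus gives a root.

Now let $A\notin\mathcal U$ be invertible. We claim that there are $z_1,z_2\in\mathbb T$ with $a(z_1)=a(z_2)$ such that the numbers $\mu_i=s(z_i)$ differ. Otherwise $s=g\circ a$, where $g$ is continuous on $a(\mathbb T)$ and $g(\lambda)^k=\lambda$. Choose one point $c_j$ in each bounded component of $\mathbb C\setminus a(\mathbb T)$, with $c_1=0$. By Eilenberg's theorem [6, Chapter IV], each continuous zero-free function on $a(\mathbb T)$ is a finite product $e^h\prod(\lambda-c_j)^{n_j}$, with $h$ continuous and the integers $n_j$ unique. For $g$ this gives $kn_1=1$, which proves the claim.

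Choose tent functions $\chi_1,\chi_2\in\mathcal W$ with disjoint supports and maxima $\chi_i(z_i)=1$. Take the supports so small that $s$ omits $\mu_1$ on $\operatorname{supp}\chi_2$ and omits $\mu_2$ on $\operatorname{supp}\chi_1$. For small $\delta>0$, take a Laurent polynomial $\sigma$ with $\|\sigma-s\|_{\mathcal W}<\delta/3$. Take also $\nu_i=(1+\eta)\mu_i\notin\sigma(\mathbb T)$ with $|\nu_i-\mu_i|<\delta/3$. Put
$$s_N=\sigma+\delta\omega\,(\chi_1z^N+\chi_2z^{-N}),\qquad|\omega|=1.$$
Then $\|s_N-s\|_{\mathcal W}=O(\delta)$, uniformly in $N$.

The equation $|\sigma-\nu_1|=\delta\chi_1$ has finitely many solutions on $\mathbb T$. For all but finitely many $\omega$, the function $s_N-\nu_1$ vanishes at none of them. Between consecutive solutions, its argument stays within $\pi/2$ of that of $\sigma-\nu_1$ or of that of $\omega z^N$. The second case occurs around $z_1$. Hence $\operatorname{wind}(s_N-\nu_1)=cN+O(1)$ with $c>0$. In the same way, $\operatorname{wind}(s_N-\nu_2)\to-\infty$.

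Fix a large $N$. Since $s_N(\mathbb T)$ has zero area, a slight change of $\eta$ puts $\lambda=\nu_1^k$ outside $s_N^k(\mathbb T)$ and preserves the two winding numbers. An arbitrarily small finite rank perturbation makes the Fredholm operator $T(s_N^k)+E-\lambda I$ one-sided invertible. Lemma 2.1 then applies to a matrix within $O(\delta)$ of $A$. ∎

## 3 A linear equation for the correction part

The correction $Y$ of a root satisfies
$$(T(s)+Y)^k=A.\tag{1}$$
For $k=2$ this is, up to normalization, the equation solved in [7]. A root commutes with $A$, so $Y$ also satisfies
$$AY-YA=T(s)A-AT(s).\tag{2}$$
Conversely, any solution of (2) can be modified into a solution of (1).

**Theorem 3.1.** Let $A\in\mathcal{QT}_\infty$ be invertible, with symbol $s^k$. Equation (1) has a solution in $\mathcal K_d$ if and only if equation (2) has one. If $A\in\mathcal{QT}_e$, the same is true for exponentially decaying solutions.

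*Proof.* Let $Y$ solve (2) and put $X=T(s)+Y$. The matrix $K=A^{-1}X^k-I$ has symbol zero, so it is compact. It commutes with $A$ and $X$. Let $P$ be its spectral projection at $-1$, which has finite rank and may be zero.

The spectrum of $K$ can accumulate only at $0$. So there is a function $\varphi$, holomorphic near that spectrum, such that $\varphi(0)=1$, $\varphi=0$ near $-1$, and $\varphi(\xi)^k(1+\xi)=1$ near the rest of the spectrum. Then
$$(X\varphi(K))^k=A(I+K)\varphi(K)^k=A(I-P).$$
The restriction of $A$ to the range of $P$ is an invertible finite matrix, so it has a $k$-th root $R$. Since $P$ commutes with $X$ and annihilates $\varphi(K)$, the matrix
$$S=X\varphi(K)+PRP$$
satisfies $S^k=A$. Its symbol is $s$. If $A,X\in\mathcal{QT}_e$, then $K$, $P$ and $\varphi(K)-I$ are exponentially decaying by Lemma 1.3, so $S\in\mathcal{QT}_e$. ∎

## 4 Reduction to finite dimensional equations

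In this section $A=T(a)+E$ is invertible and $a(z)=\sum_{l=-q}^pa_lz^l$, with $p,q\ge0$ minimal. The correction $E$ vanishes outside its leading $n\times n$ block, and $n\ge p,q$. We assume that $a$ is not constant, since otherwise a root of the leading block gives a root of $A$.

### 4.1 The local equations

We identify a matrix $X$ with its generating function $X(t,z)=\sum X_{ij}t^iz^j$. Exponentially decaying matrices correspond to functions holomorphic near $\overline{\mathbb D}^{\,2}$.

Let $\beta(z)$ be the column formed by the generating functions of the first $n$ rows of $X$. Let $\alpha(t)$ be the row formed by those of its first $n$ columns. Denote by $u(z,\lambda)$ and $v(t,\lambda)$ the corresponding column and row for $A-\lambda I$. Put
$$\pi(z,\lambda)=z^n(a(z)-\lambda),\qquad\tilde\pi(t,\lambda)=t^n(a(1/t)-\lambda).$$
For matrices whose first $n$ rows, or first $n$ columns, vanish, the matrix products are
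$$(A-\lambda I)(t^nG)=\tilde\pi G,\qquad(z^nG)(A-\lambda I)=\pi G.\tag{3}$$
Let $X_r$ keep only the first $n$ rows of $X$, and let $X_c$ keep only the first $n$ columns. Then
$$AX-XA=v\beta-\alpha u+\tilde\pi\,t^{-n}(X-X_r)-\pi\,z^{-n}(X-X_c).\tag{4}$$
As in the kernel method for random walks [9], we remove the last two terms by working modulo $\tilde\pi$ and $\pi$.

Fix $\lambda_0\in\mathbb C$. For $\lambda$ near $\lambda_0$, let $\pi_0$ and $\tilde\pi_0$ be the monic factors of $\pi$ and $\tilde\pi$ that collect the roots lying in $\overline{\mathbb D}$ when $\lambda=\lambda_0$. Their coefficients are holomorphic near $\lambda_0$. By Weierstrass division and the Chinese remainder theorem, a class modulo $(\tilde\pi_0,\pi_0)$ is specified by a holomorphic germ at each common zero $(\tau,\zeta,\lambda_0)$. Let $\Delta$ be the class given by
$$s(z)\,\frac{a(z)-a(1/t)}{1-tz}$$
at the zeros with $\tau\zeta=1$, where necessarily $\zeta\in\mathbb T$, and by $0$ at the other zeros. The *local equation* at $\lambda_0$ is
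$$v\beta-\alpha u\equiv\Delta\pmod{\tilde\pi_0,\ \pi_0}.\tag{5}$$
Its unknowns are a column $\beta$ of $n$ polynomials in $z$ modulo $\pi_0$, and a row $\alpha$ of $n$ polynomials in $t$ modulo $\tilde\pi_0$. Thus (5) is a finite linear system for the vector $y(\lambda)$ of their coefficients.

For $\lambda_1$ near $\lambda_0$, the factors at $\lambda_1$ divide those at $\lambda_0$. Taking remainders, which we call *reduction*, maps solutions at $\lambda_0$ to solutions at $\lambda_1$. A *compatible family* on a set assigns to each of its points $\lambda_0$ a solution holomorphic near $\lambda_0$, whose reductions are the solutions assigned to all sufficiently close points.

**Lemma 4.1.** If (2) has an exponentially decaying solution, there is a compatible family on $\mathbb C$. Conversely, a compatible family on a disc $\Lambda=\{|\lambda|\le R\}$ with $R>\|A\|_\infty$ yields an exponentially decaying solution of (2).

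*Proof.* Write $s(z)=s_+(z)+s_-(1/z)$, where $s_\pm$ are power series and $s_-(0)=0$. Then
$$T(s)(t,z)=\frac{s_+(z)+s_-(t)}{1-tz}.\tag{6}$$
Let $X\in\mathcal{QT}_e$ have symbol $s$. By (6), $X(t,z)$ is holomorphic at the points of $\overline{\mathbb D}^{\,2}$ with $tz\ne1$, and $X-s(z)/(1-tz)$ is holomorphic at the others. Hence (4) gives, at every $\lambda_0$,
$$AX-XA\equiv v\beta-\alpha u-\Delta.\tag{7}$$
This proves the first assertion.

For the converse, put $C=AT(s)-T(s)A$, and subtract from the given family the pair $(\beta,\alpha)$ of $T(s)$. By (7), the difference satisfies $v\beta-\alpha u\equiv-C$. By compatibility, its two parts are sections of the coherent sheaves $(\mathcal O/\pi)^n$ and $(\mathcal O/\tilde\pi)^n$ on $\overline{\mathbb D}\times\Lambda$, where $\mathcal O$ denotes the sheaf of holomorphic functions.

On a compact polydisc, a surjection of coherent sheaves is surjective on sections, by Cartan's Theorem B [12]. So these sections are represented by functions $\beta(z,\lambda)$ and $\alpha(t,\lambda)$ holomorphic near $\overline{\mathbb D}\times\Lambda$. For the same reason,
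$$v\beta-\alpha u+C=-\tilde\pi G_1+\pi G_2,$$
with $G_1,G_2$ holomorphic near $\overline{\mathbb D}^{\,2}\times\Lambda$. Set
$$Y_1=\sum_{i<n}t^i\beta_i+t^nG_1,\qquad Y_2=\sum_{j<n}\alpha_jz^j+z^nG_2.$$
By (3),
$$(A-\lambda I)Y_1(\lambda)-Y_2(\lambda)(A-\lambda I)=-C.\tag{8}$$

Expand $Y_m(\lambda)=\sum_l\lambda^lY_{m,l}$ for $m=1,2$, and let $\|Z\|_\theta=\sup|Z_{ij}|\theta^{-i-j}$. For $\theta<1$ close to $1$, Cauchy's estimates give $\|Y_{m,l}\|_\theta=O(R^{-l})$. Left multiplication by $A$ has norm at most $\theta^{-n}\|A\|_\infty<R$. We may therefore apply the map $\sum\lambda^lZ_l\mapsto\sum A^lZ_l$ to (8). The first term telescopes to zero, and what remains is $AY-YA=-C$ with $Y=\sum A^lY_{2,l}$. This $Y$ is exponentially decaying. ∎

### 4.2 The existence test

Regard $a$ as a rational map of the Riemann sphere. Take a finite semialgebraic triangulation of the sphere [1] in which $0$, $\infty$ and the critical values of $a$ are vertices, and such that the number of solutions of $a(z)=\lambda$ on $\mathbb T$ is constant on each open simplex. The open simplices other than $\infty$ are called *cells*. We write $c\prec e$ if $c$ lies in the boundary of $e$. Along a cell, each root stays inside, on, or outside $\mathbb T$. Thus (5) is a single linear system along each cell.

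Let $\mathbb K$ be the Galois extension of $\mathbb C(\lambda)$ generated by $\lambda^{1/k}$ and the roots of $a(z)=\lambda$. Let $\mathbb K_c$ be the field of those branches of its elements that are single-valued near $c$. For an edge or a triangle, $\mathbb K_c\cong\mathbb K$. For a vertex $c\prec e$, the field $\mathbb K_c$ is the subfield of $\mathbb K_e$ fixed by continuation around $c$.

The system (5) on $c$ has coefficients in $\mathbb K_c$. Indeed, for generic $\lambda$ the remainder representing $\Delta$ is an interpolation polynomial, whose data are $0$ or $-\zeta a'(\zeta)s(\zeta)$. Here $\zeta$ is a root of $a(z)=\lambda$, and $s(\zeta)$ is a branch of $\lambda^{1/k}$. For $c\prec e$, reduction is a linear map $\rho_{ce}$ with coefficients in $\mathbb K_e$.

**Algorithm 1** (existence of a $k$-th root).

1. For each cell $c$, let $\mathcal A_c$ be the affine space, possibly empty, of solutions of (5) over $\mathbb K_c$.
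2. For $c\prec e$, intersect $\mathcal A_e$ with the affine hull of $\rho_{ce}(\mathcal A_c)$ over $\mathbb K_e$.
3. For $c\prec e$, intersect $\mathcal A_c$ with $\rho_{ce}^{-1}(\mathcal A_e)$.
4. Repeat Steps 2 and 3 until no space changes.
5. Accept if, for each cell $c$ and each $\lambda_0\in c$, the space $\mathcal A_c$ has an element holomorphic at $\lambda_0$. Otherwise reject.

Every change lowers a dimension, so the loop ends. In Step 5, only the finitely many poles of one chosen element of $\mathcal A_c$ need examining. The elements of $\mathbb K_c$ holomorphic at $\lambda_0$ form a discrete valuation ring. Hence a nonempty $\mathcal A_c$ can be described by equations
$$Gy=g,\qquad G\text{ holomorphic and of full row rank at }\lambda_0.\tag{9}$$
The condition in Step 5 holds at $\lambda_0$ exactly when $g$ has no pole there.

To glue local solutions we need a one-variable version of Theorem B for sheaves that need not be coherent.

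**Lemma 4.2.** If $\mathcal F$ is a locally finitely generated sheaf of $\mathcal O$-modules on $\mathbb C$, then $H^1(D,\mathcal F)=0$ for every bounded open disc $D$.

*Proof.* Let $\mathcal E$ be the sheaf of smooth functions. Its stalks are torsion-free over the discrete valuation rings $\mathcal O_\lambda$, hence flat. Tensoring the exact sequence $0\to\mathcal O\to\mathcal E\xrightarrow{\bar\partial}\mathcal E\to0$ with $\mathcal F$ therefore gives an exact sequence
$$0\to\mathcal F\to\mathcal G\xrightarrow{\bar\partial}\mathcal G\to0,\qquad\mathcal G=\mathcal E\otimes_{\mathcal O}\mathcal F.$$
Since $\mathcal G$ is fine, it suffices to show that $\bar\partial$ maps $\mathcal G(D)$ onto itself.

Cutting off local generators of $\mathcal F$ on a finite cover of $\overline D$ gives sections $g_1,\dots,g_N$ that generate every stalk of $\mathcal G$ over $D$. By a partition of unity, they generate $\mathcal G(D)$ over $C^\infty(D)$. Write $\bar\partial g_j=\sum_i\Omega_{ij}g_i$. The equation $\bar\partial\sum w_jg_j=\sum f_jg_j$ then follows from the system
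$$\bar\partial w+\Omega w=f.$$
In one variable, $\bar\partial+\Omega$ is the Dolbeault operator of a holomorphic vector bundle [14]. By Theorem B, that bundle has no first cohomology on $D$. So the system is solvable. ∎

**Theorem 4.3.** Let $A=T(a)+E$ be invertible, with $a$ a nonconstant Laurent polynomial and $E$ of finite support. Then $A$ has a $k$-th root in $\mathcal{QT}_e$ if and only if Algorithm 1 accepts. In particular, this property is decidable when the entries of $A$ are algebraic numbers.

*Proof.* By Theorem 3.1 and Lemma 4.1, it suffices to consider compatible families.

*Necessity.* A compatible family on $\mathbb C$ gives a holomorphic solution $y_c$ along each cell. We show by induction that, at every stage, $y_c$ satisfies the linear equations over $\mathbb K_c$ that define $\mathcal A_c$. Equivalently, $y_c$ is an affine combination of elements of $\mathcal A_c$ with meromorphic coefficients. This holds after Step 1.

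In Step 2, an equation valid on $\rho_{ce}(\mathcal A_c)$ holds for $y_e=\rho_{ce}y_c$ near $c$. By the identity theorem it holds along $e$.

In Step 3, let $\ell(y)=0$ be an equation of $\mathcal A_e$ composed with $\rho_{ce}$. It holds for $y_c$ along the part of $e$ close to $c$. If $c$ is an edge, then $\mathbb K_c=\mathbb K_e$, and the equation holds along $c$. If $c$ is a vertex, then $y_c$ is single-valued, so it also satisfies every continuation of the equation around $c$. Hence it satisfies the equations obtained from $b\ell$, for $b\in\mathbb K_e$, by taking traces of the coefficients down to $\mathbb K_c$. The trace form is nondegenerate, so these equations define $\rho_{ce}^{-1}(\mathcal A_e)$ over $\mathbb K_c$.

Thus no $\mathcal A_c$ becomes empty, and $g=Gy_c$ in (9) is holomorphic. The algorithm accepts.

*Sufficiency.* For $\lambda_0\in c$, let $\mathcal T_{\lambda_0}$ be the set of holomorphic germs satisfying the final equations of $\mathcal A_c$. Let $\mathcal F_{\lambda_0}$ be the module of holomorphic germs satisfying the associated homogeneous equations. By (9) and acceptance,
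$$\mathcal T_{\lambda_0}=y^0+\mathcal F_{\lambda_0},\qquad\mathcal F_{\lambda_0}=\sum_j\mathcal O_{\lambda_0}w_j,$$
for finitely many vectors $y^0,w_j$ over $\mathbb K_c$ that are holomorphic at $\lambda_0$.

A nearby point $\lambda_1$ lies in a cell $e$ with $e=c$ or $c\prec e$. Since Step 3 changes nothing, $y^0$ and the $w_j$ reduce to elements of $\mathcal T_{\lambda_1}$ and $\mathcal F_{\lambda_1}$. So reduction makes $\mathcal T$ and $\mathcal F$ into sheaves.

Since Step 2 changes nothing, the reduced $w_j$ span the direction space of $\mathcal A_e$. Select a basis among them and a nonzero maximal minor of that basis. The minor is an algebraic function, so it does not vanish at points $\lambda_1\ne\lambda_0$ close to $\lambda_0$. By Cramer's rule, the reduced $w_j$ generate $\mathcal F_{\lambda_1}$ at these points. Hence $\mathcal F$ is locally finitely generated.

The differences of local sections of $\mathcal T$ form a cocycle in $\mathcal F$. By Lemma 4.2 it is a coboundary on any bounded disc. So $\mathcal T$ has a section on that disc, and this section is a compatible family.

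*Decidability.* For algebraic entries, all the objects used are defined over $\overline{\mathbb Q}$. The triangulation, and the identification of branches of the roots and of $s$ on its cells, are effective semialgebraic computations [1]. The remaining steps use linear algebra in finite extensions of $\overline{\mathbb Q}(\lambda)$ and finitely many terms of local expansions. ∎

### 4.3 Roots without a decay assumption

We now show that, in general position, nothing is lost by asking for exponential decay.

Suppose the roots of $a(z)=\lambda$ are simple. A bounded right null vector of $A-\lambda I$ is then a decaying sequence plus a combination of the sequences $(\eta^j)_j$, with $\eta\in\mathbb T$ and $a(\eta)=\lambda$. We say that it *avoids* $\zeta$ if the coefficient of $(\zeta^j)_j$ is zero. For left null vectors we use $(\eta^{-j})_j$ in the same way.

**Definition 4.4.** The matrix $A$ is in *general position* if both of the following hold.

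- **(G1)** No critical value of $a$ lies on $a(\mathbb T)$, and all multiple points of this curve are transversal double points.
- **(G2)** There is no $\zeta\in\mathbb T$ for which $A-a(\zeta)I$ has nonzero bounded right and left null vectors that both avoid $\zeta$.

**Lemma 4.5.** If $E=0$, then (G1) implies (G2). For fixed $n$ and $p,q\ge1$ with $p+q\ge3$, the pairs $(a,E)$ that are not in general position lie in a semialgebraic set of positive codimension.

*Proof.* Let $N_{\rm in}$ and $N_{\rm out}$ count the roots of $a(z)=\lambda$ on the sphere inside and outside $\mathbb T$. There are $p+q$ roots in all. A sequence with generating function $x(t)$ is a right null vector of $T(a)-\lambda I$ exactly when
$$t^p(a(1/t)-\lambda)\,x(t)\ \text{ is a polynomial of degree less than }p.\tag{10}$$
If $x\ne0$ is bounded and avoids $\zeta$, this polynomial vanishes at $1/\zeta$ and at the reciprocals of the outer roots. So $N_{\rm out}\le p-2$. Similarly, a left null vector avoiding $\zeta$ forces $N_{\rm in}\le q-2$. Both together require four roots on $\mathbb T$, contrary to (G1).

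A critical point on $\mathbb T$ imposes one complex linear condition on $a$, depending on one real parameter. A triple point, a tangency, or another critical value on the curve imposes two complex linear conditions, depending on three real parameters. The two conditions are independent by Hermite interpolation. Thus (G1) fails only in positive codimension.

For $a$ satisfying (G1) and a fixed $\zeta$, the candidate null vectors lie in finite dimensional spaces that do not depend on $E$. So the matrices $E$ violating (G2) at $\zeta$ form a complex algebraic set. It omits $E=0$, so its real codimension is at least two. The union over $\zeta\in\mathbb T$ has positive codimension. ∎

Put $\hat u(z)=u(z,a(z))$ and $\hat v(t)=v(t,a(1/t))$. When $X$ commutes with $A$, identity (4) becomes
$$\hat v(t)\beta(z)-\alpha(t)\hat u(z)=(a(z)-a(1/t))X(t,z).\tag{11}$$
The next lemma does not require general position.

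**Lemma 4.6.** Let $X\in\mathcal{QT}_\infty$ have symbol $s$ and commute with $A$. Then $\hat v(1/z)\beta(z)$ and $\alpha(1/z)\hat u(z)$ extend holomorphically across $\mathbb T$, and
$$\hat v(1/z)\beta(z)-\alpha(1/z)\hat u(z)=-za'(z)s(z).\tag{12}$$

*Proof.* In (11), put $z=rw$ and $t=r/w$ with $w\in\mathbb T$, and let $r\to1$. Since $X_{i,i+l}\to s_l$, the Fourier coefficients of $(1-r^2)X(r/w,rw)$ tend to those of $s$. The quotient $(a(z)-a(1/t))/(1-tz)$ is a Laurent polynomial, equal to $-za'(z)$ when $tz=1$. This gives (12) as an identity of formal Laurent series.

The first term on the left has finitely many negative powers, and the second has finitely many positive powers. The coefficients on the right decay exponentially. Hence so do those of each term. ∎

**Theorem 4.7.** Let $A$ be as in Theorem 4.3 and in general position. The following are equivalent:

1. $A$ has a $k$-th root in $\mathcal{QT}_\infty$;
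2. $A$ has a $k$-th root in $\mathcal{QT}_e$;
3. Algorithm 1 accepts.

*Proof.* Only the implication from 1 to 3 is left to prove. Let $X$ be a root with symbol $s$. Its rows are summable and its columns tend to zero, so
$$\beta(z)=O(1),\qquad\alpha(t)=o\big((1-|t|)^{-1}\big).\tag{13}$$

*Step 1: for each $\zeta\in\mathbb T$, either $\beta$ extends holomorphically across $\zeta$, or $\alpha$ does across $1/\zeta$.*

Put $\lambda_0=a(\zeta)$, and suppose that no nonzero bounded right null vector avoids $\zeta$. Let $\tilde\pi_{\rm in}$ be the monic factor of $\tilde\pi$ that collects the roots lying in $\mathbb D$ at $\lambda_0$. For $z\in\mathbb D$ near $\zeta$ and $\lambda=a(z)$, identity (4) gives
$$v(t,\lambda)\beta(z)\equiv\alpha(t)u(z,\lambda)\pmod{\tilde\pi_{\rm in}}.$$
The remainder of the right side is holomorphic in $z$ near $\zeta$. So is $v(1/z,\lambda)\beta(z)$, by Lemma 4.6. Together these facts say that $M(z)\beta(z)$ extends across $\zeta$. Here $M(z)$ is the holomorphic matrix that sends $b\in\mathbb C^n$ to the remainder of $vb$ and its value at $t=1/z$.

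If $M(\zeta)b=0$, then by (3),
$$x(t)=\sum_{i<n}b_it^i-t^n\,\frac{v(t,\lambda_0)b}{\tilde\pi(t,\lambda_0)}$$
generates a right null vector. Its poles in $\overline{\mathbb D}$ are simple, lie on $\mathbb T$, and differ from $1/\zeta$. So $x$ is bounded and avoids $\zeta$, which forces $x=0$ and $b=0$. Thus $M$ has a holomorphic left inverse near $\zeta$, and $\beta$ extends. In the other case allowed by (G2), the transposed argument extends $\alpha$.

*Step 2: the local equation holds on a sector.*

Let $\lambda_0\in a(\mathbb T)$. As coordinates for $y$, use the remainders modulo the interior factors, together with the values $\beta(\zeta(\lambda))$ and $\alpha(1/\zeta(\lambda))$ for each root $\zeta(\lambda)$ that is unimodular at $\lambda_0$. This change of coordinates is defined over $\mathbb K$, and is holomorphic and invertible at $\lambda_0$.

The interior coordinates are holomorphic near $\lambda_0$. The other two are defined on the half-neighbourhoods $|\zeta(\lambda)|<1$ and $|\zeta(\lambda)|>1$, respectively. Extend each to a full neighbourhood whenever possible. By Step 1, at most one half-neighbourhood remains for each root. By (G1), all coordinates are therefore defined on a common connected set $\Sigma(\lambda_0)$, which is a neighbourhood, a half-neighbourhood or a quadrant. For $\lambda_0\notin a(\mathbb T)$, let $\Sigma(\lambda_0)$ be a full neighbourhood.

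Equation (5) holds on $\Sigma(\lambda_0)$. Its component at $(1/\zeta,\zeta)$ is (12). Each other component follows from (4) wherever its arguments lie in $\mathbb D^2$. By transversality this happens on a nonempty open set, and the identity theorem carries the component to $\Sigma(\lambda_0)$.

*Step 3: the eliminations preserve this solution.*

Let $\lambda_1$ be close to $\lambda_0\in a(\mathbb T)$. Each coordinate retained by the reduction to $\lambda_1$ is defined on a neighbourhood of $\lambda_0$, or on a half-neighbourhood whose closure contains $\lambda_1$. The common domain of these coordinates is connected, contains $\Sigma(\lambda_0)$, and meets $\Sigma(\lambda_1)$. All elements of $\mathbb K$ are single-valued near $\lambda_0$, by (G1) and because $\lambda_0\ne0$. Hence a linear equation over $\mathbb K$ in the retained coordinates holds on $\Sigma(\lambda_0)$ if and only if it holds on $\Sigma(\lambda_1)$.

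This transports equations along any cell $c\subset a(\mathbb T)$, and in both directions between $c$ and any $e\succ c$. For cells off the curve, the necessity proof of Theorem 4.3 applies unchanged. By the same induction, $y$ satisfies the final equations of $\mathcal A_c$ on $\Sigma(\lambda_0)$ for every $\lambda_0\in c$. In particular, $\mathcal A_c$ is nonempty.

By (13), $y=o(|\lambda-\lambda_0|^{-1})$ along a nontangential ray in $\Sigma(\lambda_0)$. So the meromorphic vector $g=Gy$ in (9) has no pole, and the algorithm accepts. ∎

For Toeplitz matrices whose winding numbers have one sign, the root need not be assumed to have any structure.

**Theorem 4.8.** Let $a$ be a nonconstant Laurent polynomial satisfying (G1), with $T(a)$ invertible. Suppose that $\operatorname{wind}(a-\lambda)\ge0$ for all $\lambda\notin a(\mathbb T)$, or that $\operatorname{wind}(a-\lambda)\le0$ for all such $\lambda$. Then $T(a)$ has a bounded $k$-th root on $\ell^2$ if and only if it has one in $\mathcal{QT}_e$.

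*Proof.* Matrices in $\mathcal{QT}_e$ are bounded on $\ell^2$. For the converse, after transposing we may assume the first sign condition. Let $X$ be a bounded root. Identities (4) and (11) still hold, and $\beta(z)=O((1-|z|)^{-1/2})$.

Off the curve, $\operatorname{wind}(a-\lambda)=N_{\rm in}-q$. Near any $\lambda_0\in a(\mathbb T)$, we can move all the unimodular roots outside $\mathbb T$, by (G1). Hence $N_{\rm in}\ge q$ at $\lambda_0$. By the transpose of (10), there is no nonzero bounded left null vector at $\lambda_0$. The argument of Step 1 then extends $\alpha$ across $\mathbb T$ using only the interior remainders, without Lemma 4.6. Thus
$$\sigma(z)=-\frac{\hat v(1/z)\beta(z)-\alpha(1/z)\hat u(z)}{za'(z)}$$
is holomorphic in some annulus $r_0<|z|<1$.

Take $\zeta\in\mathbb T$ whose image is not a double point. Take a generic $z_0\in\mathbb D$ near $\zeta$, put $\lambda=a(z_0)$, and let $z_1,\dots,z_N$ be the other roots in $\mathbb D$. By (10), the null vectors of $T(a)-\lambda I$ in $\ell^2$ have the form
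$$x(t)=\sum_{i=0}^N\frac{\xi_i(x)}{1-z_it}.$$
Since $N\ge q$, one of them is $\prod_{i=0}^N(1-z_it)^{-1}$, and it has $\xi_0\ne0$.

The null vector $Xx$ has generating function $\sum\xi_i(x)X(t,z_i)$. By (11), $X(t,z_0)$ has principal part $\sigma(z_0)/(1-z_0t)$ at $t=1/z_0$. For $i\ge1$, the left side of (11) at $(1/z_0,z_i)$ is holomorphic in $z_0$ near $\zeta$ and vanishes when $|z_0|>1$. It therefore vanishes identically, and $X(t,z_i)$ has no pole at $1/z_0$. Hence $\xi_0(Xx)=\sigma(z_0)\xi_0(x)$.

Since $X^kx=\lambda x$, we get $\sigma^k=a$. After multiplying $X$ by a root of unity, $\sigma=s$, which is (12). Steps 2 and 3 of the preceding proof now apply, with the above bound on $\beta$ in place of (13). The algorithm accepts, and Theorem 4.3 gives the root. ∎

## 5 Examples

**Example 5.1.** Let $s(z)=z^2+z+\mathrm i+z^{-1}-z^{-2}$, so that
$$s(e^{\mathrm i\phi})=2\cos\phi+\mathrm i(1+2\sin2\phi).$$
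This curve crosses the real axis upwards at $\pm2\cos(\pi/12)$ and downwards at $\pm2\sin(\pi/12)$. Its winding numbers about $-1,0,1$ are therefore $-1,0,1$. Thus the nine-diagonal matrix $A=T(s^2)$ is invertible, and so is $A-I$. By Lemma 2.1, $\|S^2-A\|_\infty$ is bounded away from zero on $\mathcal{QT}_\infty$. No algorithm working in this class can reach an arbitrarily small residual. Yet changing the leading $2\times2$ block of $A$ gives the square $T(s)^2$.

For the following Hessenberg matrices, the existence problem has an answer in closed form.

**Theorem 5.2.** Let $b$ be a polynomial without zeros in $\overline{\mathbb D}$, and write $b=e^h$ there. Suppose the solutions $z_0=0,z_1,\dots,z_m$ of $b(z)=b(0)$ in $\overline{\mathbb D}$ are simple and lie in $\mathbb D$. Let $d$ be the greatest common divisor of the integers
$$d_j=\frac{h(z_j)-h(0)}{2\pi\mathrm i},$$
with $d=0$ if they all vanish. Then, for all sufficiently small $\delta\ne0$, the matrix $T(b+\delta/z)$ is invertible, and for every $k$ it has a $k$-th root in $\mathcal{QT}_\infty$ if and only if $k\mid d$.

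*Proof.* Put $a=b+\delta/z$. Choose a small closed disc $U$ centred at $b(0)$, with $0\notin U$, over which $b$ has one conformal sheet around each $z_j$ and no other preimage in $\overline{\mathbb D}$. Choose $r>0$ so that $\{|z|\le r\}$ lies in the interior of the sheet around $0$. Let $\mathbb A=\{r\le|z|\le1\}$.

For small $\delta$, the function $a$ has a logarithm close to $h$ on $\mathbb A$. So $T(a)$ is invertible, and $s=\exp(k^{-1}\log a)$ is holomorphic near $\mathbb A$. The set $a^{-1}(U)\cap\mathbb A$ consists of a ring $V_0$ adjacent to $|z|=r$ and Jordan domains $V_1,\dots,V_m$ that are mapped conformally onto $U$. The rest of $\mathbb A$ is connected. Let $\varphi$ be the branch of $\lambda^{1/k}$ on $U$ with $s=\varphi\circ a$ on $V_0$. On $V_j$ we have $s=\omega_j\,\varphi\circ a$, where $\omega_j=e^{2\pi\mathrm id_j/k}$.

Let $D=\operatorname{diag}(r^j)$. The spectrum of $D^{-1}T(a)D=T(a(r\,\cdot))$ lies in the interior of $U$. Thus
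$$X=D\,\varphi\big(T(a(r\,\cdot))\big)D^{-1}$$
is a well-defined matrix, possibly unbounded, that commutes with $T(a)$.

Any matrix in $\mathcal{QT}_\infty$ with symbol $s$ that commutes with $T(a)$ equals $X$. Indeed, here $\hat u=-\delta z^{-1}e_0$, and $\hat v(1/z)$ contains only positive powers. So (12) determines the first column of such a matrix from the negative Laurent coefficients of $za's$. The same identity on $|z|=r$ gives the same first column for $X$. Since $\delta\ne0$, the vectors $T(a)^je_0$ span the finitely supported sequences, so a commuting matrix is determined by its first column. By Theorem 3.1, it remains to decide whether $X$ belongs to $\mathcal{QT}_\infty$ with symbol $s$.

For $\lambda$ outside a slightly smaller disc than $U$, the equation $a(z)=\lambda$ has exactly one root $w(\lambda)$ with $|w|<r$. This root is holomorphic and nonzero, and tends to $0$ at infinity. Put $\kappa(t,\lambda)=w/(1-wt)$. The Wiener–Hopf factorization $a-\lambda=(1-w/z)a_+$ on $|z|=r$ shows that the resolvent, conjugated back by $D$, has generating function
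$$\frac{1-w/z}{(1-wt)(1-tz)(\lambda-a(z))}=\frac1{\lambda-a(z)}\left(\frac1{1-tz}-\frac{\kappa(t,\lambda)}z\right).$$
For $|t|<1/r$ and $|z|$ slightly less than $r$, integration gives
$$X(t,z)=\frac{s(z)}{1-tz}-\frac{\Psi_{\rm in}(t,a(z))}{z},\qquad\Psi(t,\nu)=\frac1{2\pi\mathrm i}\oint_{\partial U}\frac{\varphi(\lambda)\kappa(t,\lambda)}{\lambda-\nu}\,d\lambda.$$
Here $\Psi_{\rm in}$ and $\Psi_{\rm out}$ denote the integral for $\nu$ inside and outside $U$. Both continue across $\partial U$, where $\Psi_{\rm in}=\Psi_{\rm out}+\varphi\kappa$.

Hence $\Psi_{\rm in}(t,a(z))$ continues from $V_0$ to $\mathbb A\setminus\bigcup V_j$ as $\Psi_{\rm out}(t,a(z))+s(z)\kappa(t,a(z))$. Near $\partial V_j$ this continuation equals
$$\Psi_{\rm in}(t,a(z))+(\omega_j-1)\,\varphi(a(z))\,\kappa(t,a(z)).$$
If all $\omega_j=1$, it extends over every $V_j$. By (6), $X-T(s)$ is then holomorphic near $\overline{\mathbb D}^{\,2}$, so $X\in\mathcal{QT}_e$.

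Suppose instead that some $\omega_j\ne1$ and $X\in\mathcal{QT}_\infty$. Then $X(0,z)$ is holomorphic in $\mathbb D$, which forces $\kappa(0,\lambda)=w(\lambda)$ to extend holomorphically over $U$. By Liouville's theorem $w=0$, a contradiction. ∎

**Example 5.3.** Every $d\ge1$ occurs in Theorem 5.2. Take a Jordan domain with analytic boundary that contains $0$ and $2\pi\mathrm id$, and whose closure contains no other point of $2\pi\mathrm i\mathbb Z$. Let $f$ map $\mathbb D$ conformally onto it, with $f(0)=0$. A Taylor polynomial $b$ of $e^f$ of high degree satisfies the hypotheses with this $d$. For $d=2$ we obtain a banded Toeplitz matrix with a quasi-Toeplitz square root and no quasi-Toeplitz root of higher order.

**Example 5.4.** Let $a(z)=(z+\gamma)^8+\delta/z$, with $5/4\le\gamma\le4/3$ and $\delta\ne0$ small. For $\delta=0$, multiple points of $a(\mathbb T)$ come from intersections of the unit circles centred at $\gamma e^{\pi\mathrm ij/4}$. Two of these circles meet only when their indices differ by one or two modulo $8$, and then they meet transversally. No three have a common point. So for small $\delta$ all these curves enclose the origin, have four transversal double points, and are isotopic in $\mathbb C\setminus\{0\}$.

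The solutions of $(z+\gamma)^8=\gamma^8$ are $\gamma(e^{\pi\mathrm ij/4}-1)$. Hence $d=0$ if $2\gamma\sin(\pi/8)>1$, and $d=1$ if $2\gamma\sin(\pi/8)<1$.

For $\gamma=4/3$, the matrix $T(a)$ therefore has quasi-Toeplitz roots of every order, although no branch of $\lambda^{1/k}$ exists on its spectrum. For $\gamma=5/4$ it has none. In the latter case the critical values are close to $0$ or $\gamma^8$, so (G1) holds, and the winding numbers are nonnegative. By Theorem 4.8, this invertible matrix has no bounded $k$-th root on $\ell^2$ for any $k\ge2$.

## 6 Conclusions

For invertible quasi-Toeplitz matrices, the existence of a structured root is a linear problem. When the Toeplitz part is banded and the correction has finite support, Algorithm 1 settles it for roots with exponentially decaying correction. In general position it settles it for all roots in $\mathcal{QT}_\infty$. The answer can depend on the correction, and it can change while the topology of the symbol curve stays fixed.

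Outside general position, we have not shown that a root in $\mathcal{QT}_\infty$ implies one in $\mathcal{QT}_e$. The algorithm is an exact symbolic procedure, and we give no bound on its cost. Singular matrices are not treated.
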